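\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\journal{arXiv}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Result}{Result}

\newcommand{\bD}{\bar\Delta}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{On the rate at which Conway--Maxwell--Poisson distributions and their sums become arbitrarily underdispersed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang showed that the Conway--Maxwell--Poisson distribution with a fixed mean $\mu$ tends to a point mass or a shifted Bernoulli as the dispersion parameter $\nu\to\infty$. We give a closed-form expression for its total variation distance from this limit. The expression is correct up to absolute constants for all $\mu$ and $\nu$, and asymptotically exact whenever the distance tends to zero. In particular, for varying $\mu\ge1$ the distance vanishes if and only if $\nu/\mu\to\infty$. A discrete normal approximation holds uniformly over all means, with worst-case error of exact order $1/\nu$. We also determine, up to absolute constants, the distance between any sum of independent Conway--Maxwell--Poisson variables and the corresponding sum of shifted Bernoullis. These results answer Huang's questions on rates and on sums.
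\end{abstract}

\end{frontmatter}

\section{Introduction}

A count $Y$ has the Conway--Maxwell--Poisson (CMP) distribution with rate $\lambda$ and dispersion $\nu\ge0$ if its probability mass function (pmf) is
\[
p_y=P(Y=y)\propto\frac{\lambda^y}{(y!)^\nu}\ ,\quad y=0,1,2,\ldots
\]
\citep{SMKBB}. We use the mean parametrization of \citet{H17}, in which $\lambda=\lambda(\mu,\nu)$ is defined implicitly by $EY=\mu>0$. The rate cancels from the second-order ratios $q_j=p_{j-1}p_{j+1}/p_j^2$, which are
\begin{equation}\label{eq:q}
q_0=0\ ,\qquad q_j=\Big(\frac{j}{j+1}\Big)^{\nu},\quad j\ge1 .
\end{equation}

Write $k=\lfloor\mu\rfloor$, $\Delta=\mu-k$ and $\bD=1-\Delta$, and let $B$ take the values $k$ and $k+1$ with probabilities $\bD$ and $\Delta$. No integer-valued variable with mean $\mu$ has a smaller variance than $B$. \citet[Proposition 1]{H20} proved that $Y$ converges in distribution to $B$ when $\mu$ is fixed and $\nu\to\infty$, and raised two questions: how fast the convergence is, and how sums of independent CMP variables behave. Recently, \citet{CM} showed that $Y$ decreases in the convex order as $\nu$ grows, so that the convergence is monotone. For fixed $\nu$ and large $\lambda$, asymptotic formulas are given by \citet{DG} and \citet{GIOS}. We know of no earlier sharp rate in Huang's theorem, and of no version that allows the mean to vary.

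This note answers both questions over the whole parameter space. Let $d=\dtv(Y,B)$ be the total variation distance, and let $\eps=\Var Y-\Delta\bD$ be the excess variance. Both are governed by the explicit quantities
\begin{equation}\label{eq:ab}
\alpha=\frac{\sqrt{\Delta^2+4\bD^2q_k}-\Delta}{2}\ ,\quad
\beta=\frac{\sqrt{\bD^2+4\Delta^2q_{k+1}}-\bD}{2}\ ,\quad R=2(\alpha+\beta).
\end{equation}
Throughout, the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are \emph{absolute}.

\begin{proposition}\label{p1}
Let $Y$ be CMP with any mean $\mu>0$ and any dispersion $\nu\ge0$.
\begin{enumerate}[(i)]
\item $R/4\le d\le6R$. If $\mu$ is an integer then $d\le R$.
\item $(p_{k-1},p_k,p_{k+1},p_{k+2})=(\alpha,\ \bD-2\alpha+\beta,\ \Delta+\alpha-2\beta,\ \beta)+O(R^{3/2})$, and
\[
d=\max\{2\alpha-\beta,\ \alpha+\beta,\ 2\beta-\alpha\}+O(R^{3/2}).
\]
\item $\eps\asymp R\,\{1+\mu^2/(1+\mu\nu)\}$.
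\item If $R$ is smaller than a certain absolute constant, then
\[
\eps=R+O(R^{3/2})\quad\text{and}\quad\lambda=(k+1)^\nu\,\frac{\Delta+\alpha}{\bD+\beta}\,\{1+O(R^{1/2})\}.
\]
\end{enumerate}
\end{proposition}

For fixed $\mu$ and $\nu\to\infty$, this gives the exact rate in Huang's theorem:
\begin{equation}\label{eq:fixed}
d\sim\eps\sim
\begin{cases}
2\,\Big(\dfrac{\mu}{\mu+1}\Big)^{\nu/2}&\text{if $\mu$ is an integer,}\\[3mm]
\dfrac{2\Delta^2}{1-\Delta}\Big(\dfrac{\lceil\mu\rceil}{\lceil\mu\rceil+1}\Big)^{\nu}&\text{otherwise.}
\end{cases}
\end{equation}
Convergence is thus much slower at integer means. For example, at $\nu=100$ we have $R\approx3\times10^{-5}$ for $\mu=4$, but $R\approx4\times10^{-9}$ for $\mu=4.321$. Part (ii) also covers means that approach an integer or grow with $\nu$. Its exponent $3/2$ cannot be raised: for $\nu=1$ and $\mu\to0$ we have $\alpha=0$, $2\beta=\mu^2+\mu^3+O(\mu^4)$ and $d=\mu(1-e^{-\mu})$.

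The equations $\alpha(\alpha+\Delta)=\bD^2q_k$ and $\beta(\beta+\bD)=\Delta^2q_{k+1}$ imply $\bD^2q_k\le\alpha\le\bD q_k^{1/2}$ and $\Delta^2q_{k+1}\le\beta\le\Delta q_{k+1}^{1/2}$. Hence
\begin{equation}\label{eq:Rq}
\min(q_k,q_{k+1})\le R\le2\max(q_k,q_{k+1})^{1/2}.
\end{equation}
For $\mu\ge1$ this gives $e^{-2\nu/\mu}\le R\le2e^{-\nu/(6\mu)}$, so $d\to0$ \emph{if and only if} $\nu/\mu\to\infty$.

A limit theorem valid for all means therefore needs a different approximating law. A discrete normal distribution \citep{Kemp} is one on $\mathbb Z$ whose log-pmf is quadratic. Let $G$ have pmf proportional to $\exp\{-\nu(y-\theta)^2/(2\mu)\}$, with $\theta$ chosen so that $EG=\mu$.

\begin{proposition}\label{p2}
For all $\mu>0$ and $\nu\ge1$,
\[
\dtv(Y,G)\lesssim\frac1{\sqrt{\nu(\mu+\nu)}}\ .
\]
If $\mu\ge\nu\ge1$, then every discrete normal variable $G'$ satisfies $\dtv(Y,G')\gtrsim1/\sqrt{\nu(\mu+\nu)}$. In particular, $\sup_{\mu>0}\dtv(Y,G)\asymp1/\nu$.
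\end{proposition}

Our last result concerns sums, with no restriction on the number of terms or on their parameters.

\begin{proposition}\label{p3}
Let $Y_1,\ldots,Y_n$ be independent CMP variables with means $\mu_i>0$, dispersions $\nu_i\ge0$ and excess variances $\eps_i$. Let $B_1,\ldots,B_n$ be the corresponding independent shifted Bernoullis. Put $S=\sum Y_i$, $T=\sum B_i$, $V=\sum\Delta_i\bD_i$ and $\cE=\sum\eps_i$. Then
\begin{enumerate}[(i)]
\item $\dtv(S,T)\asymp\dfrac{\cE}{1+V+\cE}$\ ;
\item $\dtv(S,T)\sim\dfrac{\cE}{V\sqrt{2\pi e}}$ along any sequence of such sums with $V\to\infty$ and $\cE/V\to0$.
\end{enumerate}
\end{proposition}

Proposition~\ref{p1}(iii) makes the estimate in (i) explicit in the parameters. The models for Proposition~\ref{p3} are the two-sided bounds of \citet{BH} and \citet{Ehm} for Poisson and binomial approximation of Bernoulli sums, and the asymptotics of \citet{DP}, in which the constant $(2\pi e)^{-1/2}$ also appears.

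Huang's proof proceeds by bounding $\lambda$. Ours uses only \eqref{eq:q} and log-concavity. A pmf on $\mathbb Z$ is log-concave if its support is an interval on which $q_j\le1$. Ratios of successive probabilities have also been used to bound total variation distances under log-concavity by \citet{JM}. In the next two lemmas, $Y$ is any non-constant log-concave variable with mean $\mu$ and variance $\sigma^2$, and $\alpha,\beta,R$ are computed from its own ratios $q_k,q_{k+1}$. Note that \eqref{eq:Rq} still holds, and that $\eps=E\psi(Y)$ for $\psi(y)=(y-k)(y-k-1)$. All proofs are in the Appendix.

\begin{lemma}\label{l1}
Parts (i) and (ii) of Proposition~\ref{p1} hold for $Y$. If $R$ is smaller than a certain absolute constant, then also $\eps=R+O(R^{3/2})$ and
$p_{k+1}/p_k=\{1+O(R^{1/2})\}(\Delta+\alpha)/(\bD+\beta)$.
\end{lemma}

\begin{lemma}\label{l2}
We have $\eps\asymp R(1+\sigma^2)$, and $E\{\psi(Y)(1+|Y-\mu|)^j\}\lesssim\eps(1+\sigma)^j$ for $0\le j\le4$.
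\end{lemma}

\section{Practical implications}

\subsection{Testing other families for arbitrary underdispersion}
Many underdispersed models arise as stationary laws of birth--death processes \citep{PVF}, and have the form $p_y\propto\lambda^yc_y$ for $y\ge0$. Suppose that $c$ is positive and log-concave. The ratio $q_j=c_{j-1}c_{j+1}/c_j^2$ does not involve $\lambda$, and $R=2q_j^{1/2}$ at $\mu=j$. By Lemma~\ref{l1} and \eqref{eq:Rq}, a sequence of such families approaches the least dispersed law at every mean if and only if $q_j\to0$ for every $j\ge1$. The test proposed by \citet{H20} can thus be carried out without solving any mean constraint, and it is enough to check integer means.

\subsection{Totals of underdispersed counts}
Let $S$ be a sum of $n$ independent copies of $Y$, with $\mu$ fixed and $\nu\to\infty$. If $\mu$ is not an integer, the distance from $S-nk$ to the binomial$(n,\Delta)$ law is $O(\eps/(\Delta\bD))$, so it tends to zero \emph{uniformly in $n$}. If $\mu$ is an integer, then for $\nu\ge\mu$
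\[
P(S\ne n\mu)\asymp\min\Big\{1,\ n\Big(\frac{\mu}{\mu+1}\Big)^{\nu/2}\Big\},
\]
so $\nu$ must grow at least like a multiple of $\log n$ for the total to be nearly constant.

\subsection{Computing the rate}
Proposition~\ref{p1}(iv) gives a closed-form approximation to $\lambda$. For fixed $\mu$ it yields $\lambda\sim\{\mu(\mu+1)\}^{\nu/2}$ at integers and $\lambda\sim\lceil\mu\rceil^\nu\Delta/(1-\Delta)$ elsewhere, which turns the bounds in Lemmas 1 and 2 of \citet{H20} into asymptotic equalities.

Huang also observed numerically that his bounds $\Delta\lceil\mu\rceil^\nu<\lambda<\lceil\mu\rceil^\nu/(1-\Delta)$ for non-integer $\mu$ hold as soon as $\mu\ge1$ and $\nu\ge1$. This has a short proof. A convex $f$ lies above its chord through $k$ and $k+1$ at every integer, so $Ef(Y)\ge Ef(B)$. Combining this with the elementary identities $EY^\nu=\lambda$ and $E(Y+1)^{-\nu}=(1-p_0)/\lambda$ gives the stronger bounds
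\[
\bD k^\nu+\Delta(k+1)^\nu\le\lambda<\big\{\bD(k+1)^{-\nu}+\Delta(k+2)^{-\nu}\big\}^{-1},\quad\mu>0,\ \nu\ge1 .
\]

\subsection{Bandwidths for discrete kernel smoothing}
The smoother of \citet{HSF} averages CMP kernels with $\nu=1/h$ centred at the observations $X_1,\ldots,X_n$. By \eqref{eq:fixed}, the kernel at an integer $x\ge1$ has variance asymptotic to $2\{x/(x+1)\}^{1/(2h)}$, which vanishes faster than any power of $h$. By Proposition~\ref{p1}(i), the total variation distance between the smoother and the histogram is at most $(2/n)\sum_i\{X_i/(X_i+1)\}^{1/(2h)}$ for every $h>0$. Observations much smaller than $1/h$ are therefore left almost unsmoothed.

\section{Conclusion}
The distance from a CMP distribution to the least dispersed law with the same mean is controlled by the two ratios $q_k$ and $q_{k+1}$ next to the mean. This yields the exact rate of convergence, the threshold $\nu/\mu\to\infty$, a discrete normal approximation of optimal order, and two-sided estimates for arbitrary sums. We have not optimized the constants $1/4$ and $6$ in Proposition~\ref{p1}(i), nor computed the implied constants. By \eqref{eq:fixed}, the upper constant cannot be less than $1$, and it would be interesting to know whether $d\le R$ also holds at non-integer means.

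\appendix

\section{Proof of Lemmas \ref{l1} and \ref{l2}}

We write $x_+=\max(x,0)$, $x_-=(-x)_+$, $\nabla f(y)=f(y)-f(y-1)$ and $\delta^2f(y)=f(y+1)-2f(y)+f(y-1)$. The $\ell^1$ norm is denoted by $\|\cdot\|$.

\begin{proof}[Proof of Lemma~\ref{l1}]
In this proof we allow $\mu=k+\Delta$ with any $\Delta\in[0,1]$. Since $Y$ is not constant and its support is an interval, $p_k,p_{k+1}>0$. Put $v=p_{k+1}/p_k$ and
\begin{align*}
a&=E(k-Y)_+,&\ell&=P(Y<k),&x&=\bD-p_k,&u&=p_{k-1}/p_k,\\
a'&=E(Y-k-1)_+,&\ell'&=P(Y>k+1),&x'&=\Delta-p_{k+1},&u'&=p_{k+2}/p_{k+1}.
\end{align*}
Then $q_k=uv$, $q_{k+1}=u'/v$, $\ell\le a$ and $\ell'\le a'$. The reflection $y\mapsto2k+1-y$ exchanges primed with unprimed quantities, $\Delta$ with $\bD$, and $\alpha$ with $\beta$.

Computing $E(k+1-Y)_+$ and $E(Y-k)_+$ in two ways gives
\begin{equation}\label{eq:id}
\bD+a'=p_k+\ell+a\ ,\qquad\Delta+a=p_{k+1}+\ell'+a'.
\end{equation}
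Hence
\begin{equation}\label{eq:d}
x=a+\ell-a',\qquad x+x'=\ell+\ell',\qquad d=x_++x'_+=\max(x,\,x+x',\,x').
\end{equation}
In particular $|x|\le d$ and $\ell+\ell'\le d$.

By log-concavity, $p_{j-1}\le up_j$ for $j\le k$ and $p_{j+1}\le vp_j$ for $j\ge k$. Summing these with weights $k+1-j$ and $j+1-k$ respectively, and reflecting the first sum, gives
\begin{equation}\label{eq:lc}
a\le u(\bD+a'),\qquad\Delta+a\le v(1+\Delta+a-\ell),\qquad a'\le u'(\Delta+a).
\end{equation}

\emph{Upper bound.} By reflection, assume $\Delta\le1/2$. Suppose $x>0$ and put $z=x/2$. Since $2a\ge x+a'$ and $x\le\bD$,
\begin{equation}\label{eq:u}
u\ge\frac{x+a'}{2(\bD+a')}\ge\frac{x}{2\bD}\ .
\end{equation}
Since $a-z\ge(a-\ell)/2$,
\begin{align*}
(\Delta+a)(1+\Delta)-(\Delta+z)(1+\Delta+a-\ell)
&=(a-z)(1+\Delta)-(\Delta+z)(a-\ell)\\
&\ge(a-\ell)(\bD-x)/2\ \ge\ 0 ,
\end{align*}
so \eqref{eq:lc} gives $v\ge(\Delta+z)/(1+\Delta)$. With $\gamma=\bD/(1+\Delta)\in[1/3,1]$ we obtain
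\[
\alpha(\alpha+\Delta)=\bD^2uv\ge\gamma z(z+\Delta)\ge\gamma z(\gamma z+\Delta).
\]
Therefore $x_+\le2\alpha/\gamma\le6\alpha$, which is trivially true if $x\le0$.

If $x'\le0$ then $d=x_+$ and the upper bound follows. This includes the case $\Delta=0$, where $\gamma=1$ and $d\le2\alpha=R$. If $x'>0$, the reflection of \eqref{eq:u} gives $u'\ge x'/(2\Delta)$. As $\Delta\le\bD$,
\[
\beta(\beta+\bD)=\frac{\Delta^2u'p_k}{\Delta-x'}\ge\frac{x'p_k}{2}\Big(1+\frac{x'}{\Delta}\Big)\ge\frac{x'p_k}{2\bD}(x'+\bD)\ge\beta_0(\beta_0+\bD),
\]
where $\beta_0=\frac12x'(1-x_+/\bD)$. Thus $2\beta\ge2\beta_0\ge x'-x_+$, and $d\le2x_++2\beta\le6R$.

\emph{Lower bound.} Since $q_k\le1$,
\[
\bD\sqrt{q_k}\le\sqrt{p_{k-1}p_{k+1}}+x_+\le\sqrt{\ell(\Delta+x'_-)}+x_+ .
\]
The map $s\mapsto\sqrt{\Delta^2+s^2}$ is increasing and 1-Lipschitz on $[0,\infty)$, so
\[
2\alpha\le\sqrt{\Delta^2+4\ell(\Delta+x'_-)}-\Delta+2x_+\le2\ell+x'_-+2x_+ .
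\]
Add the reflected inequality and use $\ell+\ell'+x_-+x'_-=d$. This gives $R\le3d+\ell+\ell'\le4d$, which completes part (i).

\emph{Expansions.} If $d>1/64$ then $R>1/384$ and part (ii) is trivial, so let $d\le1/64$. One of $p_k,p_{k+1}$ is at least $1/4$. In the first case $u\le4d$, and in the second $u^2\le u/v=p_{k-1}/p_{k+1}\le4d$. By this and reflection,
\begin{equation}\label{eq:small}
u,u'\le2\sqrt d\le1/4 .
\end{equation}
From \eqref{eq:id} and \eqref{eq:lc},
\begin{equation}\label{eq:sand}
(1-2u)a\le p_{k-1}\le\ell\le a\ ,\qquad(1-2u')(\Delta+a)\le p_{k+1}\le\Delta+a .
\end{equation}
In particular $a\le2d$. Also $\alpha\le2d$ by part (i).

Put $A=a+\alpha+\Delta>0$. Since $p_{k-1}p_{k+1}=q_kp_k^2$ and $|p_k-\bD|\le d$, \eqref{eq:sand} gives
\[
|a-\alpha|A=|a(a+\Delta)-q_k\bD^2|\le2(u+u')aA+d\,q_k(p_k+\bD).
\]
To bound the last term, note that
\[
\sqrt{q_k}\,(p_k+\bD)\le\sqrt{a(a+\Delta)}+\sqrt{\alpha(\alpha+\Delta)}\lesssim\sqrt{dA}.
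\]
Moreover $q_k\lesssim A$, because $q_k\le1\le2A$ if $\Delta\ge1/2$, and $q_k\le4\alpha(\alpha+\Delta)$ otherwise. It follows that $|a-\alpha|\lesssim d^{3/2}$.

By \eqref{eq:sand}, each of $a,\ell,p_{k-1}$ is $\alpha+O(R^{3/2})$. By reflection, each of $a',\ell',p_{k+2}$ is $\beta+O(R^{3/2})$. Part (ii) now follows from \eqref{eq:d}.

Next, $p_{k-i}\le u^{i-1}p_{k-1}$, $p_{k+1+i}\le(u')^{i-1}p_{k+2}$ and $\psi(k-i)=\psi(k+1+i)=i(i+1)$ for $i\ge1$. Hence
\[
\eps=2(p_{k-1}+p_{k+2})\{1+O(\sqrt d)\}=R+O(R^{3/2}).
\]
Finally, $\beta\le\Delta$ implies $\Delta+\alpha\ge R/2$, so \eqref{eq:sand} gives $p_{k+1}=(\Delta+\alpha)\{1+O(R^{1/2})\}$. By reflection, $p_k=(\bD+\beta)\{1+O(R^{1/2})\}$, and we divide.
\end{proof}

We also need the following facts, proved in \ref{app:res}. Estimates of the kind in (i) are well known; see \citet{BMM} and \citet{MP}.

\begin{Result}\label{r1}
Let $Y$ be log-concave with mean $\mu$, variance $\sigma^2$ and a mode $m$, and let $M=p_m$.
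\begin{enumerate}[(i)]
\item $1/M\asymp1+\sigma$, $|\mu-m|\lesssim1+\sigma$, and $E(1+|Y-\mu|)^j\lesssim(1+\sigma)^j$ for $0\le j\le6$.
\item $\|\nabla p\|\lesssim1/(1+\sigma)$ and $\sum_y|y-\mu|\,|\nabla p_y|\lesssim1$.
\item If the support is $\{0,1,\ldots\}$, then $m\le2\mu$ and $\sigma\lesssim1+\mu$. If also $q_j\le e^{-\kappa}$ for some $\kappa>0$ and all $1\le j\le2\mu$, then $\sigma^2\lesssim1+1/\kappa$.
\end{enumerate}
\end{Result}

\begin{proof}[Proof of Lemma~\ref{l2}]
We always have $\eps\ge2(a+a')\ge d$ by \eqref{eq:d}, and $\eps\le\sigma^2\le\eps+1/4$.

If $d\le1/64$, both tails decay geometrically by \eqref{eq:small}, so
\[
E\{\psi(Y)(1+|Y-\mu|)^4\}\lesssim p_{k-1}+p_{k+2}\le d\le\eps .
\]
Thus $\eps\asymp d\asymp R$ and $\sigma\lesssim1$, and both claims follow.

If $d>1/64$, then $R\asymp1$ and $\eps\asymp1+\sigma^2$. The second claim then follows from $\psi(y)\le(1+|y-\mu|)^2$ and Result~\ref{r1}(i).
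\end{proof}

\subsection{Proof of Result~\ref{r1}}\label{app:res}
For (i), let $N=\lceil e/M\rceil\le4/M$. Unimodality gives $p_{m\pm N}\le1/N\le M/e$, and log-concavity then gives $p_y\le Me^{1-|y-m|/N}$ for all $y$. Hence $E|Y-m|^6\lesssim M^{-6}$, so $|\mu-m|$, $1+\sigma$ and $\{E(1+|Y-\mu|)^6\}^{1/6}$ are all $O(1/M)$. Conversely, Chebyshev's inequality gives $3/4\le(4\sigma+1)M$.

For (ii), unimodality and summation by parts give $\|\nabla p\|=2M$ and $\sum_y|y-m|\,|\nabla p_y|=1$. Now apply (i).

For (iii), $p$ is non-decreasing on $[0,m]$, so $\mu\ge E(Y\mid Y\le m)\ge m/2$. Markov's inequality gives $1/2\le P(Y\le2\mu)\le(2\mu+1)M$, so $\sigma\lesssim1+\mu$. Under the extra hypothesis,
\[
p_y\le M\exp\{-\kappa|y-m|(|y-m|-1)/2\},\quad0\le y\le2\mu .
\]
Summing over these $y$ gives $1\lesssim M(1+\kappa^{-1/2})$, and (i) applies. \qed

\section{Proof of Proposition~\ref{p1}}

The CMP distribution is log-concave by \eqref{eq:q}, and $\lambda=(k+1)^\nu p_{k+1}/p_k$. Parts (i), (ii) and (iv) therefore follow from Lemma~\ref{l1}. By Lemma~\ref{l2}, part (iii) follows from
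\begin{equation}\label{eq:var}
1+\sigma^2\asymp1+s\ ,\quad\text{where }s=\frac{\mu^2}{1+\mu\nu}\asymp\min\Big(\mu^2,\frac\mu\nu\Big).
\end{equation}

For the upper bound in \eqref{eq:var}, Result~\ref{r1}(iii) gives $\sigma\lesssim1+\mu$, which suffices if $\mu<1$ or $\nu=0$. Otherwise
\begin{equation}\label{eq:curv}
q_j\le e^{-\nu/(j+1)}\le e^{-\nu/(3\mu)},\quad1\le j\le2\mu ,
\end{equation}
so the same result also gives $\sigma^2\lesssim1+\mu/\nu$.

For the lower bound, let $m$ be a mode. If $m<\mu/2$ then $\sqrt s\le\mu\le2|\mu-m|\lesssim1+\sigma$. If $m\ge\mu/2$, then $m\ge1$, and $p_m\ge p_{m-1}$ gives $\lambda\ge m^\nu$. Hence
\begin{equation}\label{eq:flat}
\frac{p_{m+j}}{M}\ge\prod_{i=1}^j\Big(1+\frac im\Big)^{-\nu}\ge e^{-2\nu j^2/\mu},\quad j\ge0 .
\end{equation}
Summing over $0\le j\le\sqrt s$ gives $\sqrt s\le e^2/M\lesssim1+\sigma$. \qed

\section{Proof of Proposition~\ref{p2}}

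Put $\tau=\nu/\mu$. The mean of $G$ is continuous and strictly increasing in $\theta$, and equals $\theta$ when $\theta$ is an integer. So $\theta$ is well defined and $\theta\ge k$. Also, $G$ is log-concave with $q_j=e^{-\tau}$ for all $j$.

If $\mu<1$, Lemma~\ref{l1} and \eqref{eq:Rq} show that $Y$ and $G$ are both within $12\cdot2^{-\nu/2}$ of $B$, which proves the upper bound. Assume from now on that $\mu\ge1$, so that $k\ge\mu/2$ and $1\le k<k+1\le2\mu$.

\emph{A path with constant mean.} Let $h(y)$ be $\nu\log y!-\tau y^2/2$ minus the affine function that makes $h(k)=h(k+1)=0$. For $0\le t\le1$ define the pmf
\[
p^t_y\propto\exp\{\xi_ty-\tau y^2/2-t\,h(y)\},\quad y=0,1,2,\ldots,
\]
where $\xi_t$ is the unique value giving mean $\mu$. Then $p^1$ is the law of $Y$. The weights decay superexponentially, uniformly in $t$ and locally uniformly in $\xi_t$. Hence $\xi_t$ is continuous on $[0,1]$, it is smooth on $(0,1)$ by the implicit function theorem, and sums may be differentiated termwise.

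We have $\partial_tp^t_y=-p^t_y\{h(y)-A_t(y)\}$ for an affine function $A_t$. The total mass and the mean do not depend on $t$, so $h-A_t$ is orthogonal to all affine functions in $L^2(p^t)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:speed}
\|\partial_tp^t\|\le\{E_t(h-A_t)^2\}^{1/2}\le(E_th^2)^{1/2}.
\end{equation}

For $j\ge1$, the number $1/\log(1+1/j)$ lies between $j$ and $j+1$. Therefore
\[
|\delta^2h(j)|=\nu\Big|\log\Big(1+\frac1j\Big)-\frac1\mu\Big|\le\frac{\nu(1+|j-\mu|)}{\mu j}\ .
\]
Now $h(y)=\sum_j|y-j|\,\delta^2h(j)$, where the sum is over $y<j\le k$ if $y<k$, and over $k<j<y$ if $y>k+1$. In the first case $(j-y)/j\le(k-y)/k\le2(k-y)/\mu$, and in the second $j>\mu$. In both cases $|j-\mu|\le|y-\mu|$ and $\sum_j|y-j|/j\le2\psi(y)/\mu$. Thus
\begin{equation}\label{eq:h}
|h(y)|\le\frac{2\tau^2}{\nu}\,\psi(y)(1+|y-\mu|).
\end{equation}

The second-order ratios of $p^t$ are $e^{-(1-t)\tau}\{j/(j+1)\}^{t\nu}$ for $j\ge1$. So $p^t$ is log-concave, and by \eqref{eq:curv} these ratios are at most $e^{-\tau/3}$ for $1\le j\le2\mu$. By \eqref{eq:Rq} and Result~\ref{r1}(iii), $p^t$ has $R\le2e^{-\tau/6}$ and $\sigma^2\lesssim1+1/\tau$. Using \eqref{eq:h}, the bound $\psi(y)\le(1+|y-\mu|)^2$ and Lemma~\ref{l2} with $j=4$, we get
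\[
(E_th^2)^{1/2}\lesssim\frac{\tau^2}{\nu}\,e^{-\tau/12}\Big(1+\frac1\tau\Big)^{3/2}\lesssim\frac1\nu\Big(\frac{\tau}{1+\tau}\Big)^{1/2}=\frac1{\sqrt{\nu(\mu+\nu)}}\ .
\]
Integrating \eqref{eq:speed} gives the same bound for $\|p^1-p^0\|$.

\emph{The negative integers.} For $j\ge1$ we have $j+k\ge\mu$. Since $\theta\ge k$,
\[
P(G=-j)\le P(G=k)\,e^{-\tau(j+k)^2/2}\le e^{-\nu(j+k)/2}.
\]
Hence $\rho=E\{(\mu-G)1_{G<0}\}\lesssim e^{-\mu\nu/4}$. Let $G^+$ be $G$ conditioned to be non-negative. Then $\dtv(G,G^+)=P(G<0)\le\rho$, and $\mu\le EG^+\le\mu+2\rho$ because $P(G\ge0)\ge1/2$.

The law $p^0$ is an exponential tilt of the law of $G^+$, so the two are stochastically ordered. A monotone coupling bounds their total variation distance by the difference of their means. Thus $p^0$ is within $3\rho$ of the law of $G$. Since $\rho\lesssim1/(\mu\nu)\lesssim1/\sqrt{\nu(\mu+\nu)}$, the upper bound is proved.

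\emph{Lower bound.} Let $\mu\ge\nu\ge1$, and let $g$ be any discrete normal pmf. Since $\lambda=EY^\nu\ge k^\nu$, there is a mode $m\ge k\ge\mu/2$ of $Y$. Put $L=\lceil\sqrt{\mu/\nu}\,\rceil$, so that $m+4L\le10\mu$. By \eqref{eq:var} and \eqref{eq:flat}, $p_y\gtrsim1/L$ for $m\le y<m+4L$.

The third forward difference of $f=\log(p/g)$ at $y\ge0$ is
\[
-\nu\log\{1-(y+2)^{-2}\}\ge\nu/(y+2)^2 .
\]
A third difference with step $L$ is a sum of $L^3$ such terms. So for $m\le y<m+L$,
\[
f(y+3L)-3f(y+2L)+3f(y+L)-f(y)\ge\frac{\nu L^3}{100\mu^2}\ge\frac1{100\sqrt{\mu\nu}}\ .
\]
At one of these four points $|f|\ge1/(800\sqrt{\mu\nu})$, and there $|p-g|\gtrsim1/(L\sqrt{\mu\nu})$. The $L$ quadruples are disjoint, so $\|p-g\|\gtrsim1/\sqrt{\mu\nu}$, as required. Taking $\mu=\nu$ gives the lower bound for the supremum. \qed

\section{Proof of Proposition~\ref{p3}}

The upper bound combines Lindeberg's replacement method with the standard device of splitting a sum into independent blocks to bound higher differences of its pmf. We use the fact that a sum of independent log-concave variables is log-concave \citep{Hoggar}.

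For $j\in\mathbb Z$ let $w_i(j)=E(Y_i-j)_+-E(B_i-j)_+$. The pmf of $Y_i$ minus that of $B_i$ is $\delta^2w_i$. Since the means agree, $w_i(j)$ equals $E(j-Y_i)_+$ for $j\le\lfloor\mu_i\rfloor$ and $E(Y_i-j)_+$ for $j>\lfloor\mu_i\rfloor$. Thus $w_i\ge0$, and only values of $j$ between $Y_i$ and $\mu_i$ contribute to these expectations. Summing over $j$ and using Lemma~\ref{l2} gives
\begin{equation}\label{eq:w}
\sum_jw_i(j)=\frac{\eps_i}2\ ,\qquad\sum_j|j-\mu_i|\,w_i(j)\le\frac12E\{\psi_i(Y_i)|Y_i-\mu_i|\}\lesssim\eps_i(1+\sigma_*),
\end{equation}
where $\psi_i$ is the function $\psi$ for the mean $\mu_i$, and $\sigma_*^2=\max_i\Var Y_i\le\cE+1/4$.

Let $D(y)=P(S=y)-P(T=y)$. Take all the $Y_j$ and $B_j$ to be independent, and let $h_i$ be the pmf of $H_i=\sum_{j<i}Y_j+\sum_{j>i}B_j$. Replacing one summand at a time gives
\begin{equation}\label{eq:tel}
D=\sum_iw_i*\delta^2h_i .
\end{equation}

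\emph{Upper bound in (i).} Suppose $V\ge3$. The $j$th summand of $H_i$ has variance at least $\Delta_j\bD_j$, and $\Delta_j\bD_j\le1/4$. Assign the indices $j\ne i$ one at a time to whichever of four blocks has the smallest current total of $\Delta_j\bD_j$. Each final total is at least $(V-1/4)/4-1/4\ge V/8$.

So $h_i$ is a convolution of four log-concave pmfs of variance at least $V/8$, and hence also of two such pmfs. Placing one difference on each factor and applying Result~\ref{r1}(ii) gives
\begin{equation}\label{eq:smooth}
\|\delta^2h_i\|\lesssim V^{-1},\qquad\|\nabla^4h_i\|\lesssim V^{-2},\qquad\sum_y|y-EH_i|\,|\delta^2h_i(y)|\lesssim V^{-1/2}.
\end{equation}
For $V<3$ we use $\|\delta^2h_i\|\le4$ instead. By \eqref{eq:w} and \eqref{eq:tel},
\[
\dtv(S,T)\lesssim\min\Big(1,\frac{\cE}{1+V}\Big)\asymp\frac{\cE}{1+V+\cE}\ .
\]

\emph{Lower bound in (i).} Let $f_i$ and $g_i$ be the characteristic functions of $Y_i-\mu_i$ and $B_i-\mu_i$, and put $f=\prod f_i$ and $g=\prod g_i$. Suppose that $\eta=|t|(1+\sigma_*)$ is smaller than a suitable absolute constant. By \eqref{eq:w},
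\[
f_i(t)-g_i(t)=-(2-2\cos t)\sum_jw_i(j)e^{\mathrm it(j-\mu_i)}=-\tfrac12t^2\eps_i\{1+O(\eta)\}.
\]
Also $g_i(t)=1+O(t^2)$ and $t^2\eps_i\le\eta^2$. Taking logarithms of $f_i/g_i$ and summing gives
\begin{equation}\label{eq:cf}
f(t)=g(t)\exp\big[-\tfrac12t^2\cE\{1+O(\eta)\}\big].
\end{equation}
Take $t=c/\sqrt{1+V+\cE}$ with $c$ a small absolute constant. Then $\eta\le2c$, $t^2\cE\le c^2$ and $|g(t)|\ge1-t^2V/2\ge1/2$. Therefore $2\dtv(S,T)\ge|f(t)-g(t)|\gtrsim t^2\cE$, which proves (i).

\emph{Part (ii).} Here $1+\sigma_*=o(\sqrt V)$. Define $F(x)=V^{3/2}\cE^{-1}D(\lfloor ES+x\sqrt V\rfloor)$, so that $\int|F|=2(V/\cE)\dtv(S,T)$. By Fourier inversion,
\[
F(x)=\frac1{2\pi}\int_{|s|\le\pi\sqrt V}e^{-\mathrm isx_V}\,\frac V\cE\,(f-g)\Big(\frac s{\sqrt V}\Big)\,ds
\]
for a number $x_V$ with $|x_V-x|\le V^{-1/2}$.

The central limit theorem for bounded summands gives $g(s/\sqrt V)\to e^{-s^2/2}$. By \eqref{eq:cf}, the integrand then tends to $-\frac12s^2e^{-s^2/2-\mathrm isx}$. By the second bound in \eqref{eq:smooth}, the characteristic function of each $H_i$ is $O(V^{-2}t^{-4})$ for $0<|t|\le\pi$. So by \eqref{eq:tel} the integrand is $O(\min(s^2,s^{-2}))$. It follows that $F$ is uniformly bounded and, by dominated convergence, tends pointwise to $\phi''/2$, where $\phi$ is the standard normal density.

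Finally, \eqref{eq:w}, \eqref{eq:tel} and \eqref{eq:smooth} give
\[
\sum_y(1+|y-ES|)\,|D(y)|\lesssim\frac{\cE(1+\sigma_*)}{V}+\frac{\cE}{\sqrt V}\ .
\]
Thus $\int|xF(x)|\,dx$ stays bounded, and the tails of $F$ are uniformly small in $L^1$. Hence $\int|F|\to\frac12\int|\phi''|=2\phi(1)=2/\sqrt{2\pi e}$, which proves (ii). \qed

\end{document}
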